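# With Gaussian Shocks, Conditional Variances Identify a Nonlinear SVAR One Equation at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification results for the endogenously nonlinear SVAR $f_0(z_t)=\boldsymbol f_1(\boldsymbol z_{t-1})+\varepsilon_t$ compare complete, invertible systems whose shocks are independent of the past. We ask what can be learned from one equation, whose error is required only to have constant conditional variance. Suppose the data come from such an SVAR, with i.i.d. shocks, and that the distribution of $\boldsymbol f_1(\boldsymbol z_{t-1})$ is not singular. If the shocks are Gaussian, every continuous function of $z_t$ with constant conditional variance is an affine function of $f_0(z_t)$. The model is then identified up to an orthogonal matrix among all continuous representations with conditionally homoskedastic martingale difference shocks, invertible or not. Suppose instead that the shocks have all moments, and that their characteristic function satisfies $-\log|\chi(\xi)|\sim\|\xi\|_*^{\alpha}$ at infinity, for some norm and some $\alpha>1$. The single-equation result then holds, for functions of polynomial growth in $f_0$, if and only if $\chi(2\omega)=\chi(\omega)^2$ has no nonzero solution. For such shocks finitely many conditional moments always suffice, although no fixed number does, and two suffice in piecewise affine models. The restriction $\alpha>1$ is sharp: with Gumbel shocks, a *linear* SVAR can imply a kinked Phillips curve with i.i.d. errors.

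## 1 Introduction

Much of the appeal of the linear structural vector autoregression (SVAR) of Sims (1980),

$$\Phi_0z_t=c+\sum_{i=1}^k\Phi_iz_{t-i}+\varepsilon_t,\tag{1.1}$$

lies in how little must be assumed about its $p$ shocks. If they are unpredictable and have identity covariance, the data determine the coefficients up to an orthogonal matrix. Nor need the whole system be specified. Any linear equation with an unpredictable error is a linear combination of the rows of (1.1), so it can be studied on its own.

Duffy and Mavroeidis (2026; henceforth DM) have recently analysed the *endogenously nonlinear* SVAR

$$f_0(z_t)=\boldsymbol f_1(\boldsymbol z_{t-1})+\varepsilon_t,\qquad\boldsymbol z_{t-1}:=(z_{t-1}^\top,\dots,z_{t-k}^\top)^\top,\tag{1.2}$$

which permits regimes to be determined jointly with $z_t$, as at the zero lower bound (Mavroeidis, 2021). Subject to regularity conditions, their Theorem 2.2 may be summarised as follows.

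> **(ID)** If $\boldsymbol f_1$ is surjective, then $(f_0,\boldsymbol f_1)$ is identified up to an orthogonal matrix among all *complete, invertible* systems whose shocks are *independent* of the past.

Neither convenience of the linear model appears here. DM state that once $f_0$ is nonlinear, independence over time is needed for identification, in place of a martingale difference assumption. They also caution that their argument for the robustness of linearity tests does not cover single-equation studies, such as the work of Benigno and Eggertsson (2023) on the Phillips curve.

This paper asks whether a nonlinear equation can stand on its own. Suppose that the data come from (1.2), and that we find a scalar relation

$$h(z_t)=\boldsymbol h_1(\boldsymbol z_{t-1})+\eta_t\tag{1.3}$$

with a well-behaved error. Must it be one of the model's equations, or a linear combination of them? Unpredictability of $\eta_t$ is certainly not enough, since $\boldsymbol h_1$ can always be taken to be the conditional mean of $h(z_t)$. The next restriction to try is that $\eta_t$ have constant conditional variance. Our first result (Theorem 2.1) is that in the Gaussian model nothing more is needed.

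> **(EQ)** If the shocks in (1.2) are i.i.d. Gaussian, and $\boldsymbol f_1(\boldsymbol z_{t-1})$ has a non-singular distribution, then the continuous functions $h(z_t)$ with constant conditional variance are exactly those of the form $a+b^\top f_0(z_t)$.

It follows that a Gaussian nonlinear SVAR is identified up to an orthogonal matrix within a much larger class than that in (ID). The competing representations need not be invertible or differentiable, and their shocks may have arbitrary state-dependent skewness and kurtosis. Surjectivity of $\boldsymbol f_1$ is not needed either. Independence remains a property of the process that generated the data, but it is no longer used as an identifying restriction.

We know of no earlier proof of (EQ), even when $p=1$. Identification results for nonlinear simultaneous equations (Matzkin, 2008; Berry and Haile, 2018) and for scalar transformation models (Horowitz, 1996; Chiappori, Komunjer and Kristensen, 2015; Kloodt, 2020) use invertibility together with some form of independence. Virolainen (2026) treats non-additive SVARs, using invertibility and exogenous variation in exponential-family shocks. Choosing a transformation so as to stabilise a variance is an old idea (see Tibshirani, 1988), and (EQ) shows that in a Gaussian transformation model this criterion has a unique solution, up to location and scale. The closest mathematical results concern maps that preserve normality. Nabeya and Kariya (1986) and Parthasarathy (2011) show that a bijection sending enough normal laws to normal laws is affine. Letac and Pradines (1978) and Tehranchi (2017) dispense with bijectivity, but impose normality at every noise level. We restrict only a variance, at one noise level.

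We next ask how far (EQ) depends on normality. We consider shocks with all moments, whose characteristic function $\chi$ decays like $\exp(-\|\xi\|_*^\alpha)$ for some $\alpha>1$, and equations of polynomial growth in $f_0$. In this class, (EQ) holds *if and only if* there is no $\omega\neq0$ with $\chi(2\omega)=\chi(\omega)^2$ (Theorem 2.2). When that condition fails, finitely many further conditional moments restore identification. No fixed number of moments works for every density in the class, even for complete and invertible systems (Proposition 2.1). In that uniform sense, DM's appeal to independence is justified.

For the same class of shocks, two moments always suffice in piecewise affine models, and in their bi-Lipschitz smoothed versions when the kernel has an exponential moment (Section 3). For a single threshold, and a conditional mean with full support, we also characterise the failure of identification under *arbitrary* shock densities. Failure requires asymmetric shocks, but it does occur. With Gumbel shocks, for which $\alpha=1$, a linear economy can satisfy a kinked Phillips curve whose errors are i.i.d. (Section 4). Thus (ID) has no general single-equation counterpart, even under independence. Finally, we relax the requirement that the true shocks be i.i.d. (Section 5).

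*Notation.* $\|\cdot\|$ is the Euclidean norm, $x^+:=\max\{x,0\}$, and $\mathbb O(p)$ is the set of $p\times p$ orthogonal matrices. $C$ denotes a finite constant that may change from line to line. Densities and null sets refer to Lebesgue measure.

## 2 Homoskedastic equations and identification

### 2.1 Equations and their errors

Fix a date $t$ and put $\mu_t:=\boldsymbol f_1(\boldsymbol z_{t-1})$, so that

$$f_0(z_t)=\mu_t+\varepsilon_t.\tag{2.1}$$

**Assumption DGP.**

1. $f_0$ is a homeomorphism of $\mathbb R^p$ with $f_0(0)=0$, and $\boldsymbol f_1$ is measurable.
2. $\varepsilon_t$ is independent of $\boldsymbol z_{t-1}$, and has a density $\varrho$ with mean zero and covariance $I_p$.
3. The distribution of $\mu_t$ is not singular: it is not concentrated on a null set.

*Remark 2.1.* (i). These conditions are implied by those of DM. By the coarea formula, DGP.3 holds if $\boldsymbol z_{t-1}$ has a positive density and $\boldsymbol f_1$ is locally Lipschitz, with a Jacobian of rank $p$ on some set of positive measure. In particular $\boldsymbol f_1$ may be bounded.

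(ii). Some variation in $\mu_t$ is indispensable. If $\mu_t$ were constant, every function of $z_t$ would be independent of the lags.

By an *equation* we mean a continuous $h:\mathbb R^p\to\mathbb R$ such that $\mathbb E[h(z_t)^2\mid\boldsymbol z_{t-1}]<\infty$ a.s. Its right-hand side is left unrestricted, and its *error* is

$$\eta_t:=h(z_t)-\mathbb E[h(z_t)\mid\boldsymbol z_{t-1}].$$

We say that the equation is:

- *structural*, if $h=a+b^\top f_0$ for some $a\in\mathbb R$ and $b\in\mathbb R^p$;
- *$N$-invariant*, if $\mathbb E[\eta_t^n\mid\boldsymbol z_{t-1}]$ is finite and a.s. constant for $n=2,\dots,N$;
- *homoskedastic*, if it is $2$-invariant.

The last two properties depend only on the distribution of the data. A structural equation has $\eta_t=b^\top\varepsilon_t$, and so is homoskedastic. Our concern is with the converse.

**Example 2.1** (kinked Phillips curve). Let $z_t$ contain log labour market tightness $x_t$, inflation $\pi_t$, and possibly other variables. Following Benigno and Eggertsson (2023) and DM, consider

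$$h(z_t)=\pi_t-\kappa x_t-\kappa'x_t^+.\tag{2.2}$$

Suppose that this equation is homoskedastic for some $\kappa'\neq0$. If it is structural, then $f_0$ really has a kink, whatever the unmodelled equations may be. Otherwise, the kink might be an artefact of a linear economy.

### 2.2 The nonlinear SVAR with Gaussian shocks

The following is proved in Appendix A.

**Theorem 2.1.** *Suppose DGP holds, with $\varepsilon_t\sim N[0,I_p]$.*

*(i) An equation is homoskedastic if and only if it is structural.*

*(ii) Let $\tilde f_0:\mathbb R^p\to\mathbb R^p$ be continuous with $\tilde f_0(0)=0$, and let $\tilde{\boldsymbol f}_1$ be measurable. Then $\tilde\varepsilon_t:=\tilde f_0(z_t)-\tilde{\boldsymbol f}_1(\boldsymbol z_{t-1})$ satisfies*

$$\mathbb E[\tilde\varepsilon_t\mid\boldsymbol z_{t-1}]=0,\qquad\mathbb E[\tilde\varepsilon_t\tilde\varepsilon_t^\top\mid\boldsymbol z_{t-1}]=I_p\tag{2.3}$$

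*if and only if there is a $Q\in\mathbb O(p)$ such that $\tilde f_0=Qf_0$ and $\tilde{\boldsymbol f}_1(\boldsymbol z_{t-1})=Q\boldsymbol f_1(\boldsymbol z_{t-1})$ a.s.*

*Remark 2.2.* (i). No monotonicity, smoothness or growth condition is placed on $h$. Invertibility of $\tilde f_0$ is a conclusion of the theorem.

(ii). The homoskedastic equations form a linear space of dimension $p+1$. As in the linear SVAR, economic restrictions are needed only to select the vector $b$ that corresponds to the equation of interest.

(iii). The conditions (2.3) involve neither a Jacobian nor a shock density, so they do not require one to solve the model for $z_t$. We make no claim here about estimators based on them.

### 2.3 Non-Gaussian shocks

Let $\chi(\xi):=\mathbb E\,e^{\mathrm i\xi^\top\varepsilon_t}$. We consider a class of shocks that are *supersmooth*, to borrow a term from Fan (1991).

**Assumption SS.** *$\varepsilon_t$ has moments of all orders. For some norm $\|\cdot\|_*$ on $\mathbb R^p$ and some $\alpha>1$,*

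$$\frac{-\log|\chi(\xi)|}{\psi(\xi)}\to1\quad\text{as }\|\xi\|\to\infty,\qquad\text{where }\psi(\xi):=\|\xi\|_*^\alpha.$$

*Remark 2.3.* (i). SS holds with $\alpha=2$ for finite scale mixtures of normals, and for a nondegenerate normal vector plus independent compound Poisson jumps with all moments. It holds with $\alpha\in(1,2)$ for the normal tempered stable laws,

$$\chi(\xi)=\exp\{-a[(b^2+\|\xi\|^2)^{\alpha/2}-b^\alpha]\},\qquad a,b>0,\tag{2.4}$$

which have exponential tails. It also holds for vectors with independent components of these types and a common $\alpha$.

(ii). SS allows $\chi$ to have zeros in a bounded region. It excludes the Student $t$ and Laplace laws, for which see Proposition 3.1.

Call an equation *moderate* if $|h(z)|\le C(1+\|f_0(z)\|)^m$ for some $C$ and $m$. When $f_0^{-1}$ is Lipschitz, every $h$ of polynomial growth is moderate. For $N\geq2$, define the set of *resonant frequencies*

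$$\mathcal R_N:=\{\omega\in\mathbb R^p\setminus\{0\}\mid\chi(n\omega)=\chi(\omega)^n\text{ for }n=2,\dots,N\}.$$

These arise because

$$\operatorname{var}\cos[\omega^\top(x+\varepsilon_t)]=\tfrac12(1-|\chi(\omega)|^2)+\tfrac12\operatorname{Re}\{e^{2\mathrm i\omega^\top x}[\chi(2\omega)-\chi(\omega)^2]\}.\tag{2.5}$$

So any $\omega\in\mathcal R_2$ yields a homoskedastic equation, $\cos[\omega^\top f_0(z)]$, that is not structural. Our next result shows that identification can fail only when such a frequency exists.

**Theorem 2.2.** *Suppose DGP and SS hold.*

*(i) Every moderate homoskedastic equation is structural if and only if $\mathcal R_2$ is empty.*

*(ii) If $\mathcal R_N$ is empty, every moderate $N$-invariant equation is structural.*

*(iii) $\mathcal R_N$ is empty for some finite $N$. In particular, every moderate equation whose error is independent of $\boldsymbol z_{t-1}$ is structural.*

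*Remark 2.4.* (i). $\mathcal R_2$ is empty whenever $\log|\chi|$ is finite and strictly concave along rays from the origin, as in (2.4). It is also empty for a normal scale mixture whose variances lie in an interval $[s,2s]$, since then $\chi(2\omega)\le e^{-2s\|\omega\|^2}\le\chi(\omega)^2$, with at least one inequality strict for a suitable choice of $s$.

(ii). Resonance can occur in familiar models. For an equal mixture of $N[0,0.1I_p]$ and $N[0,1.9I_p]$, the real function $\chi(2\omega)-\chi(\omega)^2$ is negative near the origin. At $\|\omega\|^2=2$ it is approximately $0.335-0.278>0$, so it has a nonzero root.

(iii). The proof may be motivated heuristically as follows. Put $g:=h\circ f_0^{-1}$ and $Tg(x):=\mathbb Eg(x+\varepsilon_t)$, so that homoskedasticity says $T(g^2)=(Tg)^2+v$. A component of $g$ at a high frequency $\xi$ contributes to both sides at frequency $2\xi$. It is damped by $e^{-2^\alpha\psi(\xi)}$ on the left, but only by $e^{-2\psi(\xi)}$ on the right. When $\alpha>1$ these cannot match, so $g$ has a highest frequency. At that frequency the two factors must agree exactly, which is resonance.

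Whenever the theorem shows that each component of a candidate $\tilde f_0$ is structural, (2.3) gives $\tilde f_0=Qf_0$ just as in Theorem 2.1(ii). However, the number of moments needed cannot be bounded in advance, even if the candidate must be an invertible system.

**Proposition 2.1.** *Let $N\geq2$. There is a sequence of strictly positive densities satisfying SS, with mean zero and covariance $I_p$, that converges uniformly with all derivatives to the standard normal density and has the following property. If $\varrho$ is one of these densities and DGP holds, there are a smooth, bi-Lipschitz, non-affine bijection $g$ of $\mathbb R^p$, with $g(0)=0$, and a diagonal matrix $\Lambda$, such that*

$$\tilde\varepsilon_t:=g[f_0(z_t)]-\Lambda\boldsymbol f_1(\boldsymbol z_{t-1})$$

*satisfies (2.3), and all its conditional moments and cross-moments of order at most $N$ are constant.*

Theorem 2.2(i) is an exact criterion for single equations. We do not have an exact criterion for two moments to identify among invertible systems only. Under SS, and for moderate candidates, $\mathcal R_2=\varnothing$ is sufficient for this, and Proposition 2.1 shows that some condition is needed.

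## 3 Piecewise affine SVARs

### 3.1 Regime switching and smooth transitions

The spurious equations found so far oscillate, and would hardly be proposed as economic models. We now turn to the specifications of DM (Section 3). A function is *piecewise affine* if it is continuous, and affine on each of finitely many convex sets that partition $\mathbb R^p$. Its *smoothed* version is

$$F_K(z):=\int_{\mathbb R^p}F(z+u)K(u)\,\mathrm du,\tag{3.1}$$

where $K$ is a probability density. We require that $\int e^{\delta\|u\|}K(u)\,\mathrm du<\infty$ for some $\delta>0$, which covers Gaussian and compactly supported kernels. For these models resonance is harmless, as is proved in Appendix B.

**Theorem 3.1.** *Suppose DGP and SS hold, that $f_0$ is bi-Lipschitz, and that each of $f_0$ and $h$ is either piecewise affine or smoothed as in (3.1). Then $h$ is homoskedastic if and only if it is structural.*

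*Remark 3.1.* (i). The regimes of $h$ need not agree with those of $f_0$, in number or location.

(ii). A piecewise affine homeomorphism is automatically bi-Lipschitz. For smoothed piecewise linear and threshold affine maps, Proposition 3.1 of DM gives a sufficient condition in terms of the determinants of the regime matrices.

### 3.2 A single threshold

When there is only one threshold, we can dispense with SS. Suppose that $f_0$ and $h$ are both affine on each side of the same hyperplane. This includes the case of a linear $f_0$. Then $h\circ f_0^{-1}$ is continuous, and affine on each side of the image of that hyperplane. So if $h$ is not structural, we may write (replacing $h$ by $-h$ if necessary)

$$h(z)=a_0+b^\top f_0(z)+|a^\top f_0(z)-\tau|,\qquad a\neq0.\tag{3.2}$$

Let $X:=a^\top\varepsilon_t$ and $Y:=b^\top\varepsilon_t$, and let $P$ be the distribution function of $X$, with density $P'$.

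**Proposition 3.1.** *Suppose DGP holds, and that the support of $\mu_t$ is $\mathbb R^p$. Then (3.2) is homoskedastic if and only if*

$$\big\{\mathbb E|X-s|-\mathbb E[Y\mid X=s]\big\}P'(s)=2P(s)[1-P(s)]\tag{3.3}$$

*for almost every $s\in\mathbb R$. This cannot happen if $\varepsilon_t$ and $-\varepsilon_t$ have the same distribution.*

**Example 2.1** (kinked Phillips curve; ctd). Suppose DGP holds and that (2.2) is homoskedastic with $\kappa'\neq0$. Then $f_0$ cannot be linear if the shocks satisfy SS. Nor can it be linear if the shocks are symmetric and $\mu_t$ has full support; this covers the Laplace law and Student $t$ laws with finite variance. In these cases a single equation establishes that the economy is nonlinear.

## 4 Application: a spurious Phillips curve?

We now show that a kink can indeed be an artefact. Let $G_{1t},G_{2t}$ be independent across $i$ and $t$, with the Gumbel distribution function $\exp(-e^{-s})$. Let $\varsigma$ be their standard deviation, and put $\varepsilon_{it}:=(G_{it}-\mathbb EG_{it})/\varsigma$. For $z_t=(x_t,\pi_t)^\top$, consider the *linear* SVAR

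$$\begin{bmatrix}x_t-\pi_t\\-\pi_t\end{bmatrix}=\mu_t+\varepsilon_t,\qquad\mu_t=\Phi_1z_{t-1},\tag{4.1}$$

where $\Phi_1$ is nonsingular, and $z_0$ has a positive density and is independent of the shocks. This model satisfies DGP, and all the conditions of DM's Theorem 2.2.

**Proposition 4.1.** *In the model (4.1),*

$$\pi_t=x_t^+-\varsigma^{-1}\log(e^{\varsigma\mu_{1t}}+e^{\varsigma\mu_{2t}})-\eta_t,\tag{4.2}$$

*where $\eta_t$ is independent of $(z_0,\dots,z_{t-1})$ and distributed as $\varepsilon_{1t}$. The shocks satisfy SS, except that $\alpha=1$, and $\mathcal R_2$ is empty.*

*Proof.* We have $x_t^+-\pi_t=\max_i(\mu_{it}+\varepsilon_{it})$. Conditional on the past,

$$\mathbb P\{\max_i(\varsigma\mu_{it}+G_{it})\le s\}=\exp\{-e^{-s}(e^{\varsigma\mu_{1t}}+e^{\varsigma\mu_{2t}})\},$$

which is a Gumbel law shifted by $\log(e^{\varsigma\mu_{1t}}+e^{\varsigma\mu_{2t}})$. This gives (4.2).

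Next, $|\chi(\xi)|=\prod_i|\Gamma(1-\mathrm i\xi_i/\varsigma)|$, and $|\Gamma(1-\mathrm is)|^2=\pi s/\sinh\pi s$ (here $\pi$ is the usual constant). Hence $-\log|\chi(\xi)|\sim(\pi/2\varsigma)(|\xi_1|+|\xi_2|)$. Moreover, with $s_i:=\pi\omega_i/\varsigma$,

$$\frac{|\chi(2\omega)|^2}{|\chi(\omega)|^4}=\prod_i\frac{\tanh s_i}{s_i}<1\qquad\text{for }\omega\neq0.\qquad\square$$

The calculation behind (4.2) is the one that underlies the logit model (McFadden, 1974). It produces a Phillips curve that is flat when the labour market is slack and steep when it is tight. Its lags enter through a smooth nonlinear function, and its errors are i.i.d. Yet every impulse response of the economy is linear. Theorems 2.2 and 3.1 therefore fail at $\alpha=1$.

We can even complete (4.2) with the equation $x_t=\mu_{1t}-\mu_{2t}+(\varepsilon_{1t}-\varepsilon_{2t})$. The result is an invertible two-regime system in which *each* error is i.i.d. This does not contradict (ID), because the conditional covariance of the two errors tends to $\pm1$ as $\mu_{1t}-\mu_{2t}\to\pm\infty$. It does show that the joint independence in (ID) cannot be checked one equation at a time.

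## 5 Extensions

The true shocks need not be i.i.d. in every state. Let $\mathcal F_{t-1}$ be any information set to which $\mu_t$ is adapted, and let $A\in\mathcal F_{t-1}$ have positive probability. Suppose that on $A$ the conditional density of $\varepsilon_t$ given $\mathcal F_{t-1}$ is $\varrho$, and that the distribution of $\mu_t$ given $A$ is not singular. The proofs of Theorems 2.1(i), 2.2 and 3.1 then apply under $\mathbb P(\,\cdot\mid A)$. So one such regime suffices. Outside it, the shocks and the error of the candidate equation may behave arbitrarily.

The Gaussian result is also stable under small, state-dependent departures from normality. Let $W_2$ denote the quadratic Wasserstein distance.

**Proposition 5.1.** *Fix $L,r,\epsilon>0$ and an open ball $B\subset\mathbb R^p$. There is a $\delta>0$ for which the following holds. Suppose (2.1) and DGP.1 hold, that the support of $\mu_t$ contains $B$, and that $h\circ f_0^{-1}$ is $L$-Lipschitz. Suppose that a.s., conditional on $\boldsymbol z_{t-1}$:*

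*(i) the law of $\varepsilon_t$ is within $W_2$-distance $\delta$ of $N[0,I_p]$; and*

*(ii) the standard deviation of $h(z_t)$ is within $\delta$ of one.*

*Then there is a unit vector $b$ such that $|h(z)-h(0)-b^\top f_0(z)|\le\epsilon$ whenever $\|f_0(z)\|\le r$.*

The proof appears in Appendix C. Thus the failures of identification in Proposition 2.1 must become small as the shocks approach normality.

## Appendix A. Proofs of main identification results

### A.1 Reformulation of the problem

Let $\varepsilon$ have density $\varrho$, and write $TF(x):=\mathbb EF(x+\varepsilon)$. Given an equation $h$, put $g:=h\circ f_0^{-1}$. Then $g$ is continuous, and $h$ is structural if and only if $g$ is affine. Define

$$v_n(x):=\mathbb E[g(x+\varepsilon)-Tg(x)]^n.\tag{A.1}$$

By DGP.2, $\mathbb E[\eta_t^n\mid\boldsymbol z_{t-1}]=v_n(\mu_t)$. So if $h$ is $N$-invariant, then $v_2,\dots,v_N$ are constant on a set that carries the distribution of $\mu_t$. By DGP.3, that set has positive measure.

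The *spectrum* of a function of polynomial growth is the support of its Fourier transform, taken as a tempered distribution. All our positive results under SS rest on the following.

**Theorem A.1.** *Suppose SS holds, and that $\varepsilon$ has mean zero and covariance $I_p$. Let $N\geq2$, and let $g:\mathbb R^p\to\mathbb R$ be continuous, with $|g(x)|\le C(1+\|x\|)^m$ for an integer $m\geq0$. Suppose that $v_2,\dots,v_N$ are constant on a set of positive measure. Then $g$ extends to an entire function on $\mathbb C^p$, with*

$$|g(x-\mathrm iy)|\le C(1+\|x\|)^me^{R\|y\|}\tag{A.2}$$

*for some $R<\infty$. Moreover, either $g$ is affine, or its spectrum contains a point of $\mathcal R_N$.*

### A.2 Preliminaries

In this section functions are continuous and complex-valued. Put

$$|F|_m:=\sup_{x\in\mathbb R^p}(1+\|x\|)^{-m}|F(x)|,\qquad\text{so that}\qquad|F^2|_{2m}=|F|_m^2.$$

If $F$ has an entire extension, write $F_y(x):=F(x-\mathrm iy)$ for $y\in\mathbb R^p$. Let $\mathcal E_m$ collect the entire $F$ for which $|F_y|_m$ is bounded on bounded sets of $y$.

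For $\phi\in C_c^\infty(\mathbb R^p)$, define

$$K_\phi(x):=(2\pi)^{-p}\int e^{\mathrm i\xi^\top x}\phi(\xi)\,\mathrm d\xi,\qquad M_\phi F:=K_\phi*F,\qquad\phi^y(\xi):=e^{y^\top\xi}\phi(\xi).$$

Thus $M_\phi$ multiplies the Fourier transform of $F$ by $\phi$. In the same way $T$ multiplies it by $\chi$, so $M_\phi TF=M_{\phi\chi}F$. Put $d:=m+p+1$ and $[\phi]:=\max_{|\beta|\le d}\sup|\partial^\beta\phi|$.

**Lemma A.1.** *Let $\phi\in C_c^\infty(\mathbb R^p)$ and $|F|_m<\infty$.*

*(i) $M_\phi F\in\mathcal E_m$, $(M_\phi F)_y=M_{\phi^y}F$, and*

$$|M_{\phi^y}F|_m\le C(1+\|y\|)^d\exp\Big\{\max_{\xi\in\operatorname{supp}\phi}y^\top\xi\Big\}[\phi]\,|F|_m,$$

*where $C$ depends only on $p$, $m$ and the diameter of $\operatorname{supp}\phi$.*

*(ii) If $F\in\mathcal E_m$, then $M_\phi(F_y)=M_{\phi^y}F$.*

*Proof.* $K_\phi$ is entire, with $K_\phi(x-\mathrm iy)=K_{\phi^y}(x)$. Integration by parts gives $|K_{\phi^y}(x)|\le C(1+\|x\|)^{-d}[\phi^y]$, and Leibniz's rule bounds $[\phi^y]$. Part (i) follows, since $1+\|x-u\|\le(1+\|x\|)(1+\|u\|)$ and $d-m>p$. Part (ii) follows by shifting the contour in the convolution from $\mathbb R^p-\mathrm iy$ to $\mathbb R^p$, which the rapid decay of $K_\phi$ permits. $\square$

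Fix $\theta\in C_c^\infty((-1,1)^p)$ whose translates $\theta_j:=\theta(\cdot-j)$, $j\in\mathbb Z^p$, sum to one. Then $F=\sum_jM_{\theta_j}F$ as tempered distributions. Under SS there is a finite set $J\subset\mathbb Z^p$ such that $\chi$ has no zeros on $\operatorname{supp}\theta_j$ for $j\notin J$.

**Lemma A.2.** *Under SS, for every $\delta\in(0,1)$ there is a $C$ such that*

$$[\theta_j\chi]\le Ce^{-(1-\delta)\psi(j)}\quad\text{for all }j,\qquad[\theta_j/\chi]\le Ce^{(1+\delta)\psi(j)}\quad\text{for }j\notin J.$$

*Proof.* Every derivative of $\chi$ is bounded, because $\varepsilon$ has all moments. On the cube $I_j:=j+[-1,1]^p$, the interpolation inequality of Nirenberg (1959) gives, for $n>|\beta|$,

$$\sup_{I_j}|\partial^\beta\chi|\le C\Big(\sup_{I_j}|\chi|\Big)^{1-|\beta|/n}\Big(\max_{|\beta'|\le n}\sup_{I_j}|\partial^{\beta'}\chi|\Big)^{|\beta|/n}.$$

As $\|j\|\to\infty$, $\psi(\xi)/\psi(j)\to1$ uniformly over $\xi\in I_j$. Taking $n$ large, we obtain $\sup_{I_j}|\partial^\beta\chi|\le Ce^{-(1-\delta')\psi(j)}$ for any $\delta'>0$. This proves the first bound.

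For the second, $\partial^\beta(1/\chi)$ is a linear combination of terms $\chi^{-1-l}\prod_{i=1}^l\partial^{\beta_i}\chi$ with $l\le|\beta|$. By SS and the preceding estimate, each is at most $C\exp\{[1+(2l+1)\delta']\psi(j)\}$ on $\operatorname{supp}\theta_j$. Take $\delta'$ small. $\square$

Let $\psi^*(y):=\sup_\xi\{y^\top\xi-\psi(\xi)\}$. Since $\alpha>1$, this is a positive multiple of the dual norm of $y$ raised to the power $\alpha':=\alpha/(\alpha-1)>1$. If $w$ is a subgradient of $\psi$ at $\xi$, then by homogeneity

$$w^\top\xi=\alpha\psi(\xi),\qquad\psi^*(w)=(\alpha-1)\psi(\xi),\qquad\|w\|\le C\|\xi\|^{\alpha-1}.\tag{A.3}$$

**Lemma A.3.** *Suppose SS holds and $|F|_m<\infty$. Then $TF\in\mathcal E_m$, and for every $\delta>0$ there is a $C$, not depending on $F$ or $w$, such that*

$$|(TF)_w|_m\le Ce^{(1+\delta)\psi^*(w)}|F|_m.$$

*If $F\in\mathcal E_m$, then $TF(\zeta)=\mathbb EF(\zeta+\varepsilon)$ for all $\zeta\in\mathbb C^p$, and so $(TF)_{y+w}=(T(F_y))_w$.*

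*Proof.* Write $TF=\sum_jM_{\theta_j\chi}F$. By Lemmas A.1 and A.2, for small $\delta'>0$,

$$|(M_{\theta_j\chi}F)_w|_m\le C\exp\{j^\top w-(1-\delta')\psi(j)+C\|w\|\}|F|_m.$$

Now use the three facts

$$j^\top w-(1-2\delta')\psi(j)\le(1-2\delta')^{1-\alpha'}\psi^*(w),\qquad\sum_je^{-\delta'\psi(j)}<\infty,\qquad C\|w\|\le\delta'\psi^*(w)+C'.$$

They show that the series converges locally uniformly on $\mathbb C^p$, and give the bound when $\delta'$ is small. For the last claim, $\zeta\mapsto\mathbb EF(\zeta+\varepsilon)$ is entire and agrees with $TF$ on $\mathbb R^p$. $\square$

### A.3 Proof of Theorem A.1

Each $v_n$ is a polynomial in $Tg,\dots,T(g^n)$, and so is entire by Lemma A.3. A real-analytic function that is constant on a set of positive measure is constant. Hence $v_2,\dots,v_N$ are constant on $\mathbb C^p$. In particular, with $c:=Tg\in\mathcal E_m$ and $v:=v_2$,

$$c^2=T(g^2)-v\qquad\text{on }\mathbb C^p.\tag{A.4}$$

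The rest of the argument has four steps.

#### (i) Claim: $g\in\mathcal E_m$, and (A.2) holds.

We derive an estimate that is valid for $y=0$, and for every $y\in\mathbb R^p$ once it is known that $g\in\mathcal E_m$. By (A.4) and Lemma A.3, applied to $g_y^2$ with exponent $2m$,

$$|c_{y+w}|_m^2=|c_{y+w}^2|_{2m}\le Ce^{(1+\delta)\psi^*(w)}|g_y|_m^2+v.$$

Taking square roots halves the exponent:

$$|c_{y+w}|_m\le Ce^{(1+\delta)\psi^*(w)/2}(1+|g_y|_m).\tag{A.5}$$

For $j\notin J$ we have $M_{\theta_j}g=M_{\theta_j/\chi}c$. So by Lemma A.1, for any $y',w\in\mathbb R^p$,

$$(M_{\theta_j}g)_{y+y'}=M_{(\theta_j/\chi)^{y'-w}}(c_{y+w}).$$

By Lemmas A.1(i) and A.2 and (A.5), the $|\cdot|_m$ norm of this function is at most

$$C\exp\Big\{(1+\delta)\psi(j)-j^\top w+\tfrac{1+\delta}2\psi^*(w)+C\|w\|+j^\top y'+C\|y'\|\Big\}(1+|g_y|_m).$$

Choose $w$ to be a subgradient of $\psi$ at $2j$. By (A.3) and $\psi(2j)=2^\alpha\psi(j)$, the first three terms in the exponent sum to

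$$\big[1-2^{\alpha-1}+\delta+\delta(\alpha-1)2^{\alpha-1}\big]\psi(j).$$

Since $\alpha>1$, we may fix $\delta$ so that the bracket equals $-2\lambda$ for some $\lambda>0$. Also $C\|w\|\le\lambda\psi(j)+C'$, by (A.3). Therefore, for $j\notin J$,

$$|(M_{\theta_j}g)_{y+y'}|_m\le C\exp\{-\lambda\psi(j)+j^\top y'+C\|y'\|\}(1+|g_y|_m),\tag{A.6}$$

with $C$ not depending on $j$, $y$ or $y'$. For the finitely many $j\in J$, Lemma A.1(i) gives

$$|(M_{\theta_j}g)_{y+y'}|_m\le Ce^{C\|y+y'\|}.\tag{A.7}$$

First take $y=0$. The bounds (A.6) are summable in $j$, uniformly for $y'$ in bounded sets. So $\sum_jM_{\theta_j}g$ converges to an element of $\mathcal E_m$, which equals $g$ on $\mathbb R^p$ by continuity.

Hence (A.6) holds for every $y$. Put $A(r):=\sup_{\|y\|\le r}|g_y|_m<\infty$. Summing (A.6) and (A.7) over $j$, with $\|y'\|\le1$, gives

$$A(r+1)\le C_1[A(r)+e^{C_2r}]\qquad\text{for all }r\geq0.$$

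By iteration $A(r)\le Ce^{Rr}$ for some $R$, which is (A.2). By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), an entire function satisfying (A.2) has spectrum in the ball of radius $R$. Let $S$ denote the spectrum of $g$, which is thus compact.

#### (ii) Claim: if $S\subset\{0\}$, then $g$ is affine.

A distribution supported at one point is a finite combination of derivatives of the point mass (Hörmander, 1990, Theorem 2.3.4). So $g$ is a polynomial. Suppose it has degree $l\geq2$, with leading homogeneous part $g^{[l]}$. Then $g(x+\varepsilon)-Tg(x)$ equals $\nabla g^{[l]}(x)^\top\varepsilon$, plus terms of degree at most $l-2$ in $x$. Hence $v_2$ has leading part $\|\nabla g^{[l]}(x)\|^2$, of degree $2l-2>0$. This contradicts the constancy of $v_2$.

#### (iii) Claim: otherwise, rescaled complex translates of $g$ converge to an exponential.

Let $\omega\neq0$ be a point of $S$ with maximal norm. We show that there is a sequence $\zeta_n\in\mathbb C^p$ with $|g(\zeta_n)|\to\infty$, along which

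$$H_n(x):=\frac{g(\zeta_n+x)}{g(\zeta_n)}\to e^{\mathrm i\omega^\top x},\qquad|H_n(x)|\le2(1+\|x\|)^m,\tag{A.8}$$

for all $x\in\mathbb R^p$. The idea of examining an entire function near its points of maximal modulus comes from Wiman–Valiron theory (see Hayman, 1974), although we use none of its results.

Put $G_n:=g_{n\omega}$, and note that $\omega^\top\xi<\|\omega\|^2$ on $S\setminus\{\omega\}$. We need two growth estimates.

First, let $r<\|\omega\|^2$. Since $\omega\in S$, there is a $\phi\in C_c^\infty$ with $M_\phi g\neq0$, supported in $\{\omega^\top\xi\geq r'\}$ for some $r'>r$. By Lemma A.1, $M_\phi g=M_{\phi^{-n\omega}}G_n$, and so $0<|M_\phi g|_m\le Cn^de^{-nr'}|G_n|_m$. Hence

$$e^{-nr}|G_n|_m\to\infty\qquad\text{for every }r<\|\omega\|^2.\tag{A.9}$$

Second, let $\phi\in C_c^\infty(\mathbb R^p\setminus\{\omega\})$, so that $M_\phi G_n=M_{\phi^{n\omega}}g$. This is unchanged if $\phi$ is multiplied by a cutoff equal to one near the compact set $S\cap\operatorname{supp}\phi$. The cutoff can be supported in $\{\omega^\top\xi\le r'\}$ for some $r'<\|\omega\|^2$. Lemma A.1(i) then gives $|M_\phi G_n|_m\le Cn^de^{nr'}$. Together with (A.9), this yields

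$$n^m\,|M_\phi G_n|_m\big/|G_n|_m\to0.\tag{A.10}$$

Now let $q_n(x):=(1+\|x\|/n)^m$ and $L_n:=\sup_x|G_n(x)|/q_n(x)$, so that $|G_n|_m\le L_n<\infty$. For $n\geq2$, choose $x_n$ with

$$|G_n(x_n)|\geq(1-n^{-1})L_nq_n(x_n),$$

and set $\zeta_n:=x_n-\mathrm in\omega$. Then $|g(\zeta_n)|\geq\frac12|G_n|_m\to\infty$, by (A.9). Since $q_n(x_n+x)\le q_n(x_n)q_n(x)$,

$$|H_n(x)|\le(1-n^{-1})^{-1}q_n(x),\tag{A.11}$$

which gives the bound in (A.8). Since $(1+\|x_n\|)^m\le n^mq_n(x_n)$, for $\phi$ as in (A.10) we have

$$|M_\phi H_n(x)|\le2n^m(1+\|x\|)^m\,|M_\phi G_n|_m\big/|G_n|_m\to0.\tag{A.12}$$

By Lemma A.1(ii), each $H_n$ has spectrum in $S$. So $H_n=M_{\phi_0}H_n$ for a fixed $\phi_0\in C_c^\infty$ equal to one near $S$, and the gradients of the $H_n$ are therefore bounded on compact sets, uniformly in $n$. Pass to a subsequence along which $H_n\to H$ locally uniformly.

Then $H(0)=1$, and $|H|\le1$ by (A.11). By (A.12) and dominated convergence, the spectrum of $H$ is contained in $\{\omega\}$. So $H(x)$ is $e^{\mathrm i\omega^\top x}$ times a polynomial, and boundedness forces that polynomial to equal one. This proves (A.8).

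#### (iv) Conclusion.

Since $g\in\mathcal E_m$, Lemma A.3 shows that (A.1) holds for complex $x$. Evaluating it at $\zeta_n$ gives

$$\mathbb E[H_n(\varepsilon)-\mathbb EH_n(\varepsilon)]^l=v_l/g(\zeta_n)^l\to0,\qquad l=2,\dots,N.$$

Put $W:=e^{\mathrm i\omega^\top\varepsilon}$. By (A.8) and dominated convergence, $\mathbb E(W-\mathbb EW)^l=0$ for $l=2,\dots,N$. Expanding $W^l$ around $\mathbb EW$ gives $\mathbb EW^l=(\mathbb EW)^l$, that is, $\chi(l\omega)=\chi(\omega)^l$. Hence $\omega\in\mathcal R_N$. $\square$

### A.4 Proof of Theorem 2.1

Let $h$ be homoskedastic, so that $T(g^2)<\infty$ and $v_2=v$ on a set $A$ of positive measure. The Gaussian law satisfies SS. Its $\mathcal R_2$ is empty, because $\chi(2\omega)=\chi(\omega)^4$ and $0<\chi(\omega)<1$ for $\omega\neq0$. So part (i) follows from Theorem A.1, once we show that $|g|_1<\infty$.

Let $\gamma$ be the standard normal density, so that $TF(x)=e^{-x^\top x/2}\int e^{x^\top u}F(u)\gamma(u)\,\mathrm du$. Put

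$$\mathcal L(x):=\int e^{x^\top u}g(u)^2\gamma(u)\,\mathrm du.$$

The set on which $\mathcal L$ is finite is convex and contains $A$. So its interior $U$ is nonempty, $A\cap U$ has positive measure, and $\mathcal L$ is analytic on $U$. Fix $x_0\in U$. By the Cauchy–Schwarz inequality, for every $x$,

$$\Big(\int e^{x^\top u}|g(u)|\gamma(u)\,\mathrm du\Big)^2\le\mathcal L(x_0)\int e^{(2x-x_0)^\top u}\gamma(u)\,\mathrm du<\infty.$$

Hence $c:=Tg$ is entire. By analyticity, $\mathcal L$ agrees on $U$ with the entire function $e^{x^\top x/2}[c(x)^2+v]$.

For any $w\in\mathbb R^p$, the Taylor series of $s\mapsto\mathcal L(x_0+sw)$ at zero therefore converges absolutely at $s=1$. Summing its even terms by monotone convergence gives

$$\int\cosh(w^\top u)\,e^{x_0^\top u}g(u)^2\gamma(u)\,\mathrm du<\infty.$$

So $\mathcal L$ is finite everywhere, and (A.4) holds.

For real $x$, $\nabla c(x)=\mathbb E\{\varepsilon[g(x+\varepsilon)-c(x)]\}$, so $\|\nabla c\|\le\sqrt v$. Hence $T(g^2)(x)=c(x)^2+v\le C(1+\|x\|)^2$. Since $|\gamma(x-\mathrm iy)|=e^{\|y\|^2/2}\gamma(x)$, (A.4) now gives

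$$|c(x-\mathrm iy)|\le\big[e^{\|y\|^2/2}T(g^2)(x)+v\big]^{1/2}\le C(1+\|x\|)e^{\|y\|^2/4}.$$

Let $\varepsilon'$ be an independent copy of $\varepsilon$. Because $\mathbb Ee^{\|\varepsilon'\|^2/4}<\infty$, the function $\tilde g(x):=\mathbb Ec(x+\mathrm i\varepsilon')$ is continuous, with $|\tilde g|_1<\infty$. The law of $\varepsilon+\mathrm i\varepsilon'$ is invariant under multiplication by complex scalars of modulus one. So Fubini's theorem and the mean value property give

$$T\tilde g(x)=\mathbb Ec(x+\varepsilon+\mathrm i\varepsilon')=c(x)=Tg(x).$$

By uniqueness of Laplace transforms $g=\tilde g$, which proves part (i).

For part (ii), sufficiency is clear. Conversely, under (2.3) each component of $\tilde f_0$ is a homoskedastic equation. By part (i) and the normalisation at zero, $\tilde f_0=Qf_0$ for some matrix $Q$. The first condition in (2.3) gives $\tilde{\boldsymbol f}_1(\boldsymbol z_{t-1})=Q\mu_t$ a.s., and the second gives $QQ^\top=I_p$. $\square$

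### A.5 Proof of Theorem 2.2

Part (ii), and sufficiency in part (i), follow from Theorem A.1. Necessity in part (i) follows from (2.5), since $\cos[\omega^\top f_0(z)]$ is bounded and non-constant, and hence moderate but not structural.

For part (iii), note that $\chi(2\omega)-\chi(\omega)^2=-\|\omega\|^2+o(\|\omega\|^2)$ as $\omega\to0$. Also $\log|\chi(2\omega)|/\log|\chi(\omega)^2|\to2^{\alpha-1}>1$ as $\|\omega\|\to\infty$. So $\mathcal R_2\supset\mathcal R_3\supset\cdots$ are compact.

If some $\omega$ belonged to all of them, then $-\log|\chi(n\omega)|=-n\log|\chi(\omega)|$ would be either infinite or linear in $n$. But by SS it is asymptotic to $n^\alpha\psi(\omega)$. The intersection is therefore empty, and by compactness so is some $\mathcal R_N$. $\square$

### A.6 Proof of Proposition 2.1

Write $\Pi(s):=\prod_{n=1}^N(1+s/n^2)^N=\sum_{j=0}^{N^2}a_js^j$, where every $a_j>0$. For $\lambda\geq1$, put

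$$\varrho_\lambda:=\sum_{j=0}^{N^2}a_j\lambda^{-2j}\Delta^j\gamma,$$

where $\Delta$ is the Laplacian. Its Fourier transform is $\Pi(-\|\xi\|^2/\lambda^2)e^{-\|\xi\|^2/2}$, so it integrates to one.

For $j\geq1$, $\Delta^j\gamma/\gamma$ equals $\|x\|^{2j}$ plus a polynomial of degree less than $j$ in $\|x\|^2$. So, with $s:=\|x\|^2/\lambda^2$,

$$|\varrho_\lambda(x)/\gamma(x)-\Pi(s)|\le C\lambda^{-2}(1+s)^{N^2-1}\le C\lambda^{-2}\Pi(s).$$

Hence $\varrho_\lambda$ is a strictly positive density for large $\lambda$. It is spherically symmetric, with covariance $\sigma_\lambda^2I_p$, where $\sigma_\lambda\to1$.

Let $\varrho$ be $\varrho_\lambda$ rescaled to have covariance $I_p$. It satisfies SS with $\alpha=2$, and converges to $\gamma$ with all derivatives as $\lambda\to\infty$. With $\nu:=\lambda\sigma_\lambda$, its characteristic function vanishes to order $N$ on the spheres of radius $\nu,2\nu,\dots,N\nu$.

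Let $e_1$ be the first coordinate vector, and put $g_0(u):=u+(2\nu)^{-1}\sin(\nu u_1)e_1$. This is a smooth bi-Lipschitz bijection. Any monomial of degree at most $N$ in the entries of

$$g_0(x+\varepsilon)-x=\varepsilon+(2\nu)^{-1}\sin[\nu(x_1+\varepsilon_1)]e_1$$

is a linear combination of terms $\varepsilon^\beta e^{\mathrm in\nu(x_1+\varepsilon_1)}$ with $|n|+|\beta|\le N$. If $n\neq0$, such a term has expectation proportional to $\partial^\beta\chi(n\nu e_1)$, which is zero because $|\beta|<N$.

So no moment of order at most $N$ depends on $x$. The mean is zero, and the covariance is $\Sigma:=I_p+(8\nu^2)^{-1}e_1e_1^\top$. Take $\Lambda:=\Sigma^{-1/2}$ and $g:=\Lambda g_0$. $\square$

## Appendix B. Proofs for piecewise affine functions

### B.1 Proof of Theorem 3.1

Let $h$ be homoskedastic. Piecewise affine functions and their smoothed versions are Lipschitz, so $g=h\circ f_0^{-1}$ is Lipschitz. By Theorem A.1, $g$ is entire and satisfies (A.2) with $m=1$.

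#### (i) Claim: $f_0$ and $h$ are exponentially close to affine functions on a common open cone.

Take the common refinement of the partitions underlying $f_0$ and $h$. It consists of finitely many convex cells. Every ray from the origin has an unbounded subset in some cell, so the recession cones of the closed cells cover $\mathbb R^p$. One of these cones thus has nonempty interior; let $\mathscr Z$ be the corresponding closed cell. Then there are a nonempty open cone $\mathscr C$ and an $\epsilon>0$ such that the ball of radius $\epsilon\|z\|$ about $z$ lies in $\mathscr Z$, for all sufficiently large $z\in\mathscr C$.

Let $F$ be either of the unsmoothed functions, and $\ell$ the affine function that agrees with it on $\mathscr Z$. For large $z\in\mathscr C$ we have $F(z)=\ell(z)$, and

$$\|F_K(z)-\ell_K(z)\|\le C\int_{\|u\|>\epsilon\|z\|}(1+\|z\|+\|u\|)K(u)\,\mathrm du.$$

The right-hand side is exponentially small in $\|z\|$, and $\ell_K$ is affine. So there are $\delta>0$, a matrix $\Phi$, a vector $a$ and an affine $\ell_h$ such that

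$$\|f_0(z)-\Phi z-a\|+|h(z)-\ell_h(z)|\le Ce^{-\delta\|z\|},\qquad z\in\mathscr C.\tag{B.1}$$

#### (ii) Conclusion.

The matrix $\Phi$ is invertible. Otherwise, there would be distinct $z,z'\in\mathscr C$ with $\Phi z=\Phi z'$. Then $f_0(sz)-f_0(sz')\to0$ as $s\to\infty$, which is impossible since $f_0^{-1}$ is Lipschitz.

Put $E(z):=g(\Phi z+a)-\ell_h(z)$. Since $g$ is Lipschitz and $g[f_0(z)]=h(z)$, (B.1) gives $|E(z)|\le Ce^{-\delta\|z\|}$ on $\mathscr C$. Fix a nonzero $z\in\mathscr C$. By (A.2), $s\mapsto E(sz)$ is entire of exponential type, and grows at most linearly on the real line.

If an entire function $F\not\equiv0$ of exponential type has $\int_{\mathbb R}(1+s^2)^{-1}\log^+|F(s)|\,\mathrm ds<\infty$, then also $\int_{\mathbb R}(1+s^2)^{-1}\log^-|F(s)|\,\mathrm ds<\infty$ (Koosis, 1988, Section III.G). Exponential decay as $s\to+\infty$ makes the second integral diverge, so $E(sz)\equiv0$. Hence $E$ vanishes on $\mathscr C$, and by analyticity everywhere. As $\Phi$ is invertible, $g$ is affine. $\square$

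### B.2 Proof of Proposition 3.1

The conditional variance of (3.2) is $V(\tau-a^\top\mu_t)$, where, with $\bar m(s):=\mathbb E|X-s|$,

$$V(s):=\operatorname{var}(Y+|X-s|)=\mathbb EY^2+\mathbb EX^2+s^2-\bar m(s)^2+2\,\mathbb E\big(Y\cdot|X-s|\big).$$

The function $V$ is continuous and bounded, and $\tau-a^\top\mu_t$ has support $\mathbb R$. So $h$ is homoskedastic if and only if $V$ is constant. By boundedness, this is equivalent to $V''=0$ in the sense of distributions.

We have $\bar m'=2P-1$ and $\bar m''=2P'$. The second derivative of $s\mapsto\mathbb E(Y\cdot|X-s|)$ is $2\,\mathbb E[Y\mid X=s]P'(s)$. Therefore

$$\tfrac14V''(s)=2P(s)[1-P(s)]-\big\{\bar m(s)-\mathbb E[Y\mid X=s]\big\}P'(s),$$

which gives (3.3).

For the last claim, dominated convergence gives $V(s)\to\operatorname{var}(Y\mp X)$ as $s\to\pm\infty$. If $V$ is constant, it equals the average of these limits, which is $\mathbb EY^2+\mathbb EX^2$. Evaluating at $s=0$ then gives $2\,\mathbb E(Y\cdot|X|)=(\mathbb E|X|)^2>0$. But the left-hand side is zero when $\varepsilon_t$ is symmetric. $\square$

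## Appendix C. Proof of Proposition 5.1

Let $\varepsilon\sim N[0,I_p]$. For Lipschitz $g$, let $s_g(x)$ be the standard deviation of $g(x+\varepsilon)$, which is continuous in $x$. Take $g=h\circ f_0^{-1}-h(0)$, so that $g(0)=0$.

Coupling the conditional law of $\varepsilon_t$ optimally with that of $\varepsilon$ shows that the conditional standard deviation of $h(z_t)$ is within $L\delta$ of $s_g(\mu_t)$. Hence $|s_g(\mu_t)-1|\le(1+L)\delta$ a.s. By continuity, $|s_g-1|\le(1+L)\delta$ on $B$.

Suppose that no $\delta$ has the stated property. Then there are $L$-Lipschitz functions $g_n$, with $g_n(0)=0$ and $s_{g_n}\to1$ on $B$, such that

$$\inf_{\|b\|=1}\ \sup_{\|u\|\le r}|g_n(u)-b^\top u|\geq\epsilon.\tag{C.1}$$

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to an $L$-Lipschitz function $g$. By dominated convergence, $s_g=1$ on $B$. Since the Gaussian law has no resonant frequencies, Theorem A.1 shows that $g$ is affine. Thus $g(u)=b^\top u$ with $\|b\|=1$, which contradicts (C.1). $\square$
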